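# The Price of Prediction-Free Energy Sharing in a Data Center Cluster on a Binary Radial Feeder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-free algorithms for data centers with batteries are usually justified by a small additive gap to the offline optimum. Such a gap does not show how much hardware is needed to replace a forecast. This paper answers that question for data centers with ideal batteries that share energy over a uniform binary feeder with linearized voltage limits. Net generation is centered, sub-Gaussian and i.i.d. over sites and slots. Let $B$ and $U$ be the normalized half-widths of the battery range and the voltage band, with $1\le U\le B$. Suppose a cluster of at least $2^k$ sites must keep its mean unabsorbed imbalance per site and slot below $2^{-k}$. The best prediction-free policy needs $BU=\Theta(k^2)$, whereas an offline planner needs between $\Omega(k)$ and $O(k\ln^3k)$. The requirement for every intermediate forecast window is determined up to the same factor $\ln^3k$. Consequently, no constant oversizing of batteries and voltage limits replaces foresight on these feeders. With $n$ sites and equal hardware, the best online cost can be $n^{1-o(1)}$ times the offline cost.

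**Keywords:** data center, energy sharing, online algorithm, value of prediction, voltage constraint

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $i,\ t,\ j$ | Indices of data centers, slots and feeder levels. |
| $n=2^N$ | Number of data centers. |
| $B,\ U,\ a$ | Battery half-range, voltage half-band, and the ratio $a=U/B$. |
| $H$ | Forecast window. |
| $R$ | Voltage sensitivity matrix. |
| $\xi_i$ | PV generation minus workload demand. |
| $b_i,\ u_i,\ y_i$ | Battery level, feeder injection, unabsorbed imbalance. |
| $F_H(B,U)$ | Optimal cost with window $H$. |

## 1. Introduction

A regional cluster of data centers can offset fluctuations of photovoltaic (PV) output and workload by storing energy and by sharing it. Huang, Yan and Chen [1] coordinate both resources without predictions. Following the Lyapunov method [2], they state an additive gap to the offline optimum that is inversely proportional to a parameter limited by the buffer size. Additive bounds for general storage networks appear in [3].

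An additive bound says little when curtailment and workload rejection must be rare, because the online and offline costs are then both small. The relevant comparison is between the capacities needed to meet a given target. For one ideal battery with the cost studied here, using the battery until it is full or empty is optimal on every sample path, so forecasts save nothing. One may therefore expect that, under i.i.d. inputs, they save at most a constant factor in a network.

The closest earlier study is by Kanoria, Montanari, Tse and Zhang [4], who quantify the trade-off between storage and transmission on lattices using linear controllers. Their lower bounds come from flows in a space-time graph. These bounds also bind an offline planner, so they cannot separate the two kinds of operation. Quadratic losses in resistive networks with batteries are treated in [5].

Other works compare online and offline decisions directly. The price of causality in [6] concerns worst-case uncertainty sets, and [7] studies hindsight regret in trading with storage. For scalar tracking of Brownian motion at quadratic cost, the gap is a constant factor [8]. Unbounded gaps under i.i.d. inputs occur in online discrepancy [9], where the decisions are discrete signs.

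This paper shows that the constant-factor expectation fails in a convex, homogeneous model with independent inputs. There are two contributions.

1) **A limit on every online policy.** On a sufficiently large uniform binary feeder with $1\le U\le B$, every policy with forecast window $H$ has cost at least $2^{-O(\sqrt{BU})}/(H+1)$. This includes centralized policies that know the input distribution. For $H=0$, a proportional rule matches the order of the exponent.

2) **A planner with a nearly quadratically better exponent.** A planner can correct an imbalance either after or before it occurs. Making this choice adaptively at each level of the same feeder reduces the required product $BU$ from order $k^2$ to $O(k\ln^3k)$.

Several tools are borrowed. Mode-by-mode linear control is used in [4]. Scale-by-scale constructions are familiar from grid matching [11]. The hyperbolic-cosine potential comes from [12] and is combined with the Haar basis in [9]. Its use on pairs of coupled increments is in the spirit of [13]. The online lower bound uses martingale prices [14] built from a multiplicative cascade [15].

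Section 2 gives the model and the main theorem. Sections 3 and 4 present the algorithms and the lower bounds, Section 5 works out consequences, and Section 6 concludes. The propositions are proved in the appendices.

## 2. Mathematical Formulation

### 2.1 System Overview

The $n=2^N$ data centers occupy the leaves of a complete binary tree. One further line joins the root to a substation, and every line has unit resistance. Each site has PV panels and a lossless battery with no rate limit. A surplus that is neither stored nor exported is curtailed. An uncovered deficit is met by rejecting workload.

This model differs from that of [1]. Sharing is limited by feeder voltages rather than by pairwise trading caps, prices play no role, and workload is neither deferred nor migrated.

### 2.2 Modeling of the Cluster

Battery levels are measured from half charge, with $b(0)=0$:
$$b(t+1)=b(t)+\xi(t)-u(t)-y(t),\qquad \|b(t)\|_\infty\le B. \tag{1}$$
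Let $R_{ii'}$ be the number of lines shared by the paths from the substation to $i$ and to $i'$. In the linearized branch flow model [10], the voltage deviations at the sites are $v=Ru$. We require
$$\|Ru(t)\|_\infty\le U. \tag{2}$$

### 2.3 Online and Offline Operation

A policy has *window* $H$ if $u(t)$ and $y(t)$ depend only on $\xi(0),\dots,\xi(t+H)$ and on independent randomization. Thus $H=0$ is prediction-free operation and $H=\infty$ is offline operation. Over policies with window $H$, consider
$$\textbf{P1:}\quad F_H(B,U)=\inf\ \limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\mathbb E\|y(t)\|_1\qquad\text{s.t. (1), (2).}$$

Two assumptions hold throughout.

**A1:** The $\xi_i(t)$ are i.i.d. over $i$ and $t$, with mean $0$, variance $1$, and $\mathbb Ee^{s\xi_i(t)}\le e^{\kappa^2s^2/2}$ for all real $s$.

**A2:** $1\le U\le B$.

A1 covers Gaussian inputs and bounded inputs. A2 gives $1/(BU)\le a\le1$. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $\kappa$.

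**Theorem 1.** *Assume A1 and A2. Let $k$ be an integer with $2\le k\le N$, let $H\in\{0,1,\dots,\infty\}$, and put*
$$q=\max\{0,\ k-\log_2(H+1)\}.$$

*(a) If $BU\ge C(q^2+k\ln^3k)$, then $F_H(B,U)\le2^{-k}$. This is achieved by sharing alone, with $\sum_iu_i(t)=0$.*

*(b) If $F_H(B,U)\le2^{-k}$, then $BU\ge c(q^2+k)$.*

## 3. Coordination Algorithms

### 3.1 Problem Decomposition

A *block* is the set of leaves below a vertex. Let $E_j$ average a vector over each block of size $2^j$. Put $\Pi_j=E_j-E_{j+1}$ for $j<N$, and $\Pi_N=E_N$. These are mutually orthogonal projections, each of norm $1$ on $\ell_\infty$. For $j<N$, the diagonal entries of $\Pi_j$ equal $2^{-j-1}$. Moreover,
$$R=\sum_{j=0}^N2^jE_j=\sum_{j=0}^N\rho_j\Pi_j,\qquad \rho_j=2^{j+1}-1. \tag{3}$$

A block $S$ of size $2^{j+1}$ has *level* $j$. Its Haar vector $h_S$ equals $+1$ on one half of $S$, $-1$ on the other half, and $0$ elsewhere. Write $x_S=\langle x,h_S\rangle/|S|$, so that $\Pi_jx=\sum_{S\text{ of level }j}x_Sh_S$ for $j<N$.

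Two elementary facts are used repeatedly.

**Fact 1.** Let $L_{J,k}=\sum_{J\le j<k}\rho_j^{-1}\Pi_j$ and $0\le s\le\rho_J$. On the range of $E_J$, the map $I-sL_{J,k}$ is a convex combination of $E_J,\dots,E_k$, in which $E_{j+1},\dots,E_k$ have total weight $s/\rho_j$. This follows by comparing eigenvalues. In particular, the map does not increase the $\ell_1$ or $\ell_\infty$ norm there.

**Fact 2.** Say that a linear form $Y$ in the inputs has *size* at most $s$ if its coefficient vector has Euclidean norm at most $s$. By A1, for $x\ge0$,
$$\mathbb P(|Y|>x)\le2e^{-x^2/(2\kappa^2s^2)},\qquad \mathbb E(|Y|-x)_+\le3\kappa s\,e^{-x^2/(2\kappa^2s^2)}.$$

Fix $0\le J\le k$. The coarse input $E_J\xi$ will be handled without forecasts, and the fine input $(I-E_J)\xi$ will be planned.

### 3.2 Prediction-Free Control of the Coarse Levels

Put $L=L_{J,k}$, $\Delta=\lfloor\rho_J/a\rfloor$ and $\lambda=2^{-k}/64$. Divide time into batches of $\Delta$ slots, indexed by $r$.

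**Algorithm 1 (proportional rule).**

1. Starting from $Q(0)=0$, maintain the virtual queue
$$Q(r+1)=Q(r)-a\Delta(L+\lambda E_k)Q(r)+\sum_{t\in\text{batch }r}E_J\xi(t).$$
2. Let $\hat Q(r)$ be $Q(r)$ clipped coordinatewise to $[-B/4,B/4]$. Throughout batch $r$, inject $u^{\rm co}=aL\hat Q(r)$.
3. Starting from zero, update $x^{\rm co}(t+1)=x^{\rm co}(t)+E_J\xi(t)-u^{\rm co}(t)-y^{\rm co}(t)$. Take $y^{\rm co}=0$ except in the last slot of each batch. There, choose it so that the next state is $\hat Q(r+1)$.

**Proposition 1.** *If $BU\ge C_1(k-J+1)^2$, then $\|Ru^{\rm co}\|_\infty\le U/2$ and the average cost of $y^{\rm co}$ is at most $2^{-k}/4$. Each $x_i^{\rm co}(t)$ is the sum of a term bounded by $B/4$ and a linear form of size at most $\sqrt{2/a}$.*

See Appendix A for the proof.

### 3.3 Forecast-Based Planning of the Fine Levels

By (3), each Haar coordinate obeys $x_S(t+1)=x_S(t)+\xi_S(t)-v_S(t)/\rho_j$. Consider the rule $v_S=gax_S$. For a small gain $g>0$, its stable solution depends on past inputs. For $g<0$, its stable solution depends on future inputs. A planner can therefore choose the sign of $g$.

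The battery level and the voltage at a site are sums over the blocks that contain it. With both signs available, each new term can be directed almost along a level curve of a potential. For an integer $\ell\ge1$, define
$$\Psi(X,V)=\ell\ln\!\big(2\cosh(X/\ell)+2\cosh(V/\ell)+2\ell^2\big).$$
This function is convex, is $1$-Lipschitz in the maximum norm, and is at least $\max(|X|,|V|)$. Let $\mathcal G$ consist of the ratios of two integers in $[1,2\ell^2]$, with either sign.

**Lemma 1.** *For every $(X,V)$ and every integer $Z\ge1$, there is $g\in\mathcal G$ such that*
$$\Psi(X+x,V+gx)\le\Psi(X,V)+7Z^2/\ell\qquad\text{whenever }\sqrt{|g|}\,|x|\le Z.$$

Applying the lemma from coarse levels to fine levels gives the next result. Both are proved in Appendix B.

**Proposition 2.** *There is $k_0=k_0(\kappa)$ with the following property. Let $k_0\le k\le N$, $1\le J\le k$ and $W\le4^k$. Consider one block of $2^k$ sites during slots $0,\dots,W-1$. The inputs in any fixed set of slots may be replaced by zero. With probability at least $1-e^{-4k}$, these inputs determine a plan $x(0),\dots,x(W)$, $u(0),\dots,u(W-1)$, supported on the block and lying in the range of $I-E_J$, such that*
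$$x(t+1)=x(t)+(I-E_J)\xi(t)-u(t)\quad\text{on the block},$$
$$\max\big\{\sqrt a\,\|x(t)\|_\infty,\ \|Ru(t)\|_\infty/\sqrt a\big\}\le C_2\sqrt{k\ln^3k}.$$

### 3.4 Performance Guarantee

*Proof of Theorem 1(a).* First let $k$ be large. Shrink $B$ and $U$, preserving A2, until $BU=C_0(q^2+k\ln^3k)$ for a large constant $C_0$. Then $a\ge k^{-3}$.

Let $J$ be the largest integer in $[1,k]$ for which $W:=\lceil2^{J+2}/a\rceil\le H$. If none exists, put $J=0$ and omit the fine part. Maximality gives $k-J\le q+4+3\log_2k$, so Proposition 1 applies. Also $W\le4^k$.

*Fine part.* For each of the $W$ possible offsets, cut time into intervals of length $W$, with zero input before time $0$. Apply Proposition 2 to every interval and every block of $2^k$ sites. For large $C_0$, each plan satisfies $\|x\|_\infty\le B/4$ and $\|Ru\|_\infty\le U/4$. If a plan fails, use $x=u=0$ and charge its fine input to $y$. By Cauchy–Schwarz, failures cost at most $e^{-2k}\le2^{-k}/4$ per site and slot.

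Average the $W$ trajectories, and call the averaged state $x^{\rm fi}$. In each slot, exactly one trajectory passes from the end of one plan to the start of the next. Its state jumps by a vector $\delta$ in the range of $I-E_J$, with $\|\delta\|_\infty\le B/2$. Realize this jump in the average through the extra injection $-\delta/W$. By (3), the extra voltage is at most
$$2^{J+1}\cdot\frac{B}{2W}\le\frac U4.$$
The fine part thus uses at most $B/4$ of storage and $U/2$ of voltage. It looks at most $W\le H$ slots ahead.

*Combination.* Add the coarse and fine injections. Their sum satisfies (2), and its coordinates sum to zero. For $t\ge1$, let $b(t)$ be $x^{\rm co}(t)+x^{\rm fi}(t)$ clipped to $[-B,B]$, and define $y$ by (1). By Proposition 1 and Fact 2, clipping adds an average cost of at most
$$6\kappa\sqrt{2/a}\;e^{-BU/(16\kappa^2)}\le2^{-k}/4,$$
since $1/a\le BU$ and $BU/k$ is large. The total cost is below $2^{-k}$.

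For the remaining bounded values of $k$, take $J=0$ and enlarge $C$. ∎

## 4. Performance Limits

A bound that is specific to online policies must exploit their ignorance of the next input. We construct prices that react to each newly revealed input. The reaction is correlated with that input, but not with the energy stored before it was revealed.

**Proposition 3.** *If $H<\infty$ and $n\ge(H+1)2^{C_3\sqrt{BU}}$, then*
$$F_H(B,U)\ge\frac{2^{-C_3\sqrt{BU}}}{H+1}.$$

The second bound also applies to an offline planner.

**Proposition 4.** *If $k\le N$ and $F_\infty(B,U)\le2^{-k}$, then $BU\ge ck$.*

The proofs are in Appendices C and D.

*Proof of Theorem 1(b).* Since $F_\infty\le F_H$, Proposition 4 gives $BU\ge ck$. Suppose $q>0$. If the size condition of Proposition 3 fails, then $k\le N$ gives $q\le C_3\sqrt{BU}$. If it holds, then $F_H\le2^{-k}$ gives the same inequality. ∎

## 5. Case Studies

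The comparisons below are analytical and assume A1 and A2.

### 5.1 Impact of the Forecast Window

For the target $2^{-k}$ with $k\le N$, Theorem 1 gives the following requirements.

| Forecast window | Required product $BU$ |
|---|---|
| $H=0$ | $\Theta(k^2)$ |
| $H+1\le2^{\beta k}$, with fixed $\beta<1$ | $\Theta(k^2)$, constants depending on $\beta$ |
| $H+1=2^{k-q}$, with $q^2\ge k\ln^3k$ | $\Theta(q^2)$ |
| $H+1\ge2^{k-\sqrt k}$, or offline | between $ck$ and $Ck\ln^3k$ |

To save more than a constant factor at target $\varepsilon$, a predictive controller needs a window of at least $\varepsilon^{-1+o(1)}$ slots.

### 5.2 Impact of Oversizing

**Corollary 1.** *Let $N\to\infty$ and $B=U=(CN\ln^3N)^{1/2}$, with $C$ from Theorem 1(a). Then $F_\infty(B,U)\le1/n$, while $F_0(B,U)\ge n^{-o(1)}$. Moreover,*
$$F_0(\gamma_1B,\gamma_2U)\ge n^{-1/2}\qquad\text{if }\gamma_1\ge\gamma_2\ge1\text{ and }\gamma_1\gamma_2\le cN/\ln^3N.$$

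*Proof.* Apply Theorem 1(a) with $k=N$ and $H=\infty$, and Proposition 3 with $H=0$. ∎

Matching the planner therefore requires $(\log n)^{1-o(1)}$ times the storage. If storage and the voltage band are enlarged equally, each must grow by $(\log n)^{1/2-o(1)}$.

### 5.3 Networks with Line Limits Only

The separation carries over to the DC power flow model. Give the tree lines unit susceptance and unlimited capacity. Join each site to the substation, taken as the slack bus, by a further line of susceptance $n^{-2}$ and capacity $n^{-2}U$.

The feasible injections are then $(R^{-1}+n^{-2}I)v$, where the phase angles satisfy $\|v\|_\infty\le U$. Keeping $b$ and $v$ fixed and adjusting $y$ shows that each optimal cost differs from $F_H(B,U)$ by at most $n^{-2}U$. Hence no constant oversizing of all batteries and lines replaces foresight on DC networks in general.

## 6. Conclusion

For a uniform binary feeder under A1 and A2, with target $2^{-k}$ and at least $2^k$ sites, three statements have been proved.

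1. Prediction-free operation needs $BU=\Theta(k^2)$, and a proportional rule attains this order.
2. Offline operation needs only $k^{1+o(1)}$.
3. Intermediate windows obey the law $q^2+k$, up to a factor $\ln^3k$ in the second term.

These results are compatible with additive guarantees such as those of [1, 3], since both costs tend to zero. Two questions are not settled here: the exact power of $\ln k$ in the offline requirement, and whether a similar separation holds under the pairwise trading caps of [1].

## Appendix A. Proof of Proposition 1

The vectors $Q(r)$ and $\hat Q(r)$ lie in the range of $E_J$. By (3), $Ru^{\rm co}=a(E_J-E_k)\hat Q(r)$, whose maximum norm is at most $2aB/4=U/2$.

After $s<\Delta$ slots of a batch, the state equals $(I-asL)\hat Q(r)$ plus a sum of $s$ coarse inputs. The first term is bounded by $B/4$, by Fact 1. Each coordinate of the second has squared size $s2^{-J}\le2/a$.

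A recursion $x'=(1-\mu)x+\text{noise}$, started at zero with $0<\mu\le1$, has variance at most the noise variance divided by $\mu$. For $J\le j<k$, each coordinate of $\Pi_jQ(r)$ therefore has variance at most
$$\frac{\Delta2^{-j-1}}{a\Delta/\rho_j}\le\frac1a.$$
Likewise, each coordinate of $E_kQ(r)$ has variance at most $64/a$. These components are uncorrelated. With $d=k-J$, it follows that $Q_i(r)$ has squared size at most $(d+64)/a$.

Put $e(r)=Q(r)-\hat Q(r)$. The imbalance at the end of batch $r$ is
$$y^{\rm co}=e(r+1)-(I-a\Delta L)e(r)+a\Delta\lambda E_kQ(r).$$
Apply Facts 1 and 2, together with $1/\Delta\le2a2^{-J}$ and $a\le1$. The cost per site and slot is at most
$$2^{-k}\cdot12\kappa\,2^d\sqrt{d+64}\,\exp\!\Big(-\frac{BU}{32\kappa^2(d+64)}\Big)+8\lambda .$$
Each term is at most $2^{-k}/8$ when $BU\ge C_1(d+1)^2$ and $C_1$ is large. ∎

## Appendix B. Proofs of Lemma 1 and Proposition 2

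### B.1 Proof of Lemma 1

If $Z\ge\ell$, take $g=1$. The increase is then at most $Z\le Z^2/\ell$.

Suppose $Z<\ell$. Write $\Phi=e^{\Psi(X,V)/\ell}$, and put
$$s_1=\frac{2\sinh(X/\ell)}{\Phi},\qquad w_1=\frac{2\cosh(X/\ell)}{\Phi},\qquad \alpha_1=\frac{\lceil\ell^2|s_1|\rceil+Z^2}{\ell^2}.$$
Define $s_2,w_2,\alpha_2$ in the same way from $V$. Since $\cosh-|\sinh|\le1$ and $\Phi\ge2\ell^2$, for $e=1,2$ we have
$$w_e\le\alpha_e,\qquad Z^2/\ell^2\le\alpha_e\le2,\qquad0\le\alpha_e-|s_e|\le2Z^2/\ell^2 .$$

Take $|g|=\alpha_1/\alpha_2$, with its sign chosen so that $gs_1s_2\le0$. Then $g\in\mathcal G$. If $\sqrt{|g|}\,|x|\le Z$, both $|x|$ and $|gx|$ are at most $\sqrt2\,\ell$. Hence
$$|(s_1+gs_2)x|=\big|(\alpha_1-|s_1|)-|g|(\alpha_2-|s_2|)\big|\,|x|\le2\sqrt2\,Z^2/\ell,$$
$$w_1x^2+w_2g^2x^2\le(\alpha_2+\alpha_1)Z^2\le4Z^2 .$$
The inequality $e^z\le1+z+z^2$ holds for $|z|\le\sqrt2$. It shows that the step multiplies $\Phi$ by at most
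$$1+\frac{(s_1+gs_2)x}{\ell}+\frac{w_1x^2+w_2g^2x^2}{\ell^2}\le1+\frac{7Z^2}{\ell^2}.$$
Taking logarithms proves the lemma. ∎

### B.2 Time Scales and Elementary Solutions

We now prove Proposition 2, with $k$ sufficiently large. Set the input to zero outside slots $0,\dots,W-1$, and put
$$m=\lceil17\log_2k\rceil,\qquad T=k^{16},\qquad\ell=\lceil\sqrt{k/\ln k}\rceil .$$
Then $|\mathcal G|\le2k^2$, and $1/k\le|g|\le k$ for all $g\in\mathcal G$.

On the *low levels* $j<\min(m,J)$, use $v_S=ax_S$, starting from $x_S(0)=0$. As in Appendix A, their total contribution $x_i^{\rm low}(t)$ has squared size at most $m/a$.

For a level $m\le j<J$, put
$$\Delta_j=\lfloor k^{-10}\rho_j/a\rfloor,\qquad\mu_j=a\Delta_j/\rho_j\in[k^{-10}/2,\ k^{-10}].$$
Slot $t$ belongs to *cell* $r=\lfloor t/\Delta_j\rfloor$ of this level. Our choices ensure that
$$\Delta_{j'}\ge2T\Delta_j\qquad\text{for }j'\ge j+m. \tag{B.1}$$

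For a block $S$ of level $j$, write $\mu=\mu_j$ and
$$\zeta_S(r)=\sqrt{a/\mu}\sum_{t\in\text{cell }r}\xi_S(t).$$
This form has squared size at most $\rho_j/|S|\le1$. For $g\in\mathcal G$, define
$$X_S^g(r)=\begin{cases}\ \ \sqrt\mu\,\sum_{s\ge1}(1-\mu g)^{s-1}\zeta_S(r-s),&g>0,\\[2pt]-\sqrt\mu\,\sum_{s\ge0}(1-\mu g)^{-s-1}\zeta_S(r+s),&g<0.\end{cases}$$
In both cases,
$$X_S^g(r+1)=X_S^g(r)+\sqrt\mu\,\zeta_S(r)-\mu gX_S^g(r). \tag{B.2}$$
Summing a geometric series shows that $\sqrt{|g|}X_S^g(r)$ has squared size at most $1/(2-\mu g)\le1$.

*Frame* $f\in\mathbb Z$ consists of the cells $(f-1)T,\dots,(f+1)T$, and has weight $\chi_f(r)=(1-|r/T-f|)_+$. The weights sum to one. Call the frames $\lfloor r/T\rfloor$ and $\lfloor r/T\rfloor+1$ *active* in cell $r$ and in its slots. Both contain $r$ and $r+1$, and every other frame has weight zero at these two cells.

Let $Z_{S,f}$ be the least positive integer that bounds $|\zeta_S(r)|$ and $\sqrt{|g|}\,|X_S^g(r)|$ for all $r$ in frame $f$ and all $g\in\mathcal G$. Let $Z_S(t)$ be the larger of its two values on the frames active in slot $t$.

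### B.3 The Good Event

Split the levels $m\le j<J$ into at most $m$ *classes* according to $j\bmod m$. For a suitable $C$, the following hold with probability at least $1-e^{-4k}$, simultaneously for all sites $i$ of the given block and all $0\le t\le W$.

- **(G1)** In each class, $\sum_{S\ni i}Z_S(t)^2\le Ck$.
- **(G2)** For each $S\ni i$ of level in $[m,J)$, the sum of $\sqrt a\,\xi_S$ from the start of the current cell up to slot $t-1$ has absolute value at most $k^{-4}$.
- **(G3)** $\sqrt a\,|x_i^{\rm low}(t)|\le C\sqrt{mk}$.

Each of (G2) and (G3) involves $e^{O(k)}$ linear forms, of size at most $k^{-5}$ and $\sqrt m$ respectively. They follow from Fact 2 and a union bound.

For (G1), fix $i$, $t$ and a class. The class has at most $k/m+1$ levels. At each level, $Z_S(t)$ is at most one plus the maximum absolute value of at most $k^{20}$ linear forms. There are at most $k^{20(k/m+1)}=e^{O(k)}$ ways to select one form per level.

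Each selection gives a vector $Y$ of at most $k$ forms. Their coefficient vectors have norm at most one, and they are orthogonal because the Haar vectors are. With an independent standard Gaussian vector $G$, A1 gives
$$\mathbb Ee^{\|Y\|_2^2/(4\kappa^2)}=\mathbb Ee^{\langle G,Y\rangle/(\sqrt2\kappa)}\le\mathbb Ee^{\|G\|_2^2/4}\le2^{k/2}.$$
Markov's inequality and a union bound over selections, sites, slots and classes prove (G1).

From now on, assume (G1)–(G3). In particular, $Z_S(t)\le k$ for $0\le t\le W$.

### B.4 Construction of the Plan

Treat each class separately, from its highest level downward. Each block $S$ will receive a pair $(X_S,V_S)$ that is constant on its cells. Its *inherited state* is
$$A_S(t)=\sum_{S'}h_{S'}(i)\,(X_{S'},V_{S'})\big|_{\text{slot }t},$$
where $S'$ ranges over the strictly larger blocks of the same class that contain $S$. This does not depend on the choice of $i\in S$.

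For each frame $f$ that is active in some slot of $[0,W]$, let $t_f$ be the first such slot. Choose $g_f$ by Lemma 1, applied to $A_S(t_f)$ and $Z_{S,f}$. Define
$$X_S(r)=\sum_f\chi_f(r)X_S^{g_f}(r),\qquad V_S(r)=\sum_f\chi_f(r)\,g_fX_S^{g_f}(r)-\epsilon_S(r),$$
$$\epsilon_S(r)=\frac1\mu\sum_f\big(\chi_f(r+1)-\chi_f(r)\big)X_S^{g_f}(r+1).$$
By (B.2), we have the exact identity
$$X_S(r+1)=X_S(r)+\sqrt\mu\,\zeta_S(r)-\mu V_S(r). \tag{B.3}$$

For a slot $t$ in cell $r$, set
$$v_S(t)=\sqrt a\,V_S(r),\qquad u_S(t)=\frac{v_S(t)}{\rho_j},\qquad x_S(t)=\frac{X_S(r)}{\sqrt a}+\sum_{s=r\Delta_j}^{t-1}\big(\xi_S(s)-u_S(s)\big).$$
By (B.3), $x_S(t+1)=x_S(t)+\xi_S(t)-u_S(t)$ in every slot, including at cell boundaries. The plan is $x=\sum_Sx_Sh_S$ and $u=\sum_Su_Sh_S$, summed over all levels below $J$.

### B.5 Bounds on the Plan

On a frame that is active in some slot of $[0,W]$, both $|X_S^g|$ and $|gX_S^g|$ are at most $k^2$. By (B.2), their changes over one cell are at most $2k^{-4}$ and $2k^{-3}$. Also
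$$|\epsilon_S|\le\frac{2k^2}{\mu T}\le4k^{-4}.$$
Thus $X_S$ and $V_S$ each change by at most $k^{-2}$ between adjacent cells that meet $[0,W]$.

Let $S$ have level $j$, and let $f$ be active in slot $t\in[0,W]$. Then $|t-t_f|<2T\Delta_j$. By (B.1), $t$ and $t_f$ lie in equal or adjacent cells at every higher level of the class. Therefore
$$\|A_S(t)-A_S(t_f)\|_\infty\le1/k .$$
Convexity of $\Psi$, its Lipschitz property and Lemma 1 now give, for either sign,
$$\Psi\big(A_S(t)\pm(X_S,V_S)\big)\le\Psi\big(A_S(t)\big)+\frac{7Z_S(t)^2}{\ell}+\frac3k .$$

Sum this inequality along the blocks of one class that contain site $i$. By (G1), both coordinates of $\sum_Sh_S(i)(X_S,V_S)$ are at most
$$\Psi(0,0)+7Ck/\ell+3=O(\sqrt{k\ln k})$$
in absolute value. The $m$ classes together contribute $O(\sqrt{k\ln^3k})$.

By (G2) and $\mu|V_S|\le2k^{-8}$, we have $|\sqrt a\,x_S(t)-X_S(r)|\le2k^{-4}$. These errors sum to at most $1$ over the levels. By (G3), the low levels add $O(\sqrt{k\ln k})$ to each of the two normalized quantities in Proposition 2. ∎

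## Appendix C. Proof of Proposition 3

Let $j_0=\lceil\log_2(H+1)\rceil$, $M=\lceil C\sqrt{BU}\rceil$ and $J=j_0+M$, where $C$ is fixed below. For large $C_3$, the hypothesis gives $J\le N$. In this appendix, $S$ ranges over the blocks of levels $j_0\le j<J$.

### C.1 The Price Process

We construct positive vectors $\nu(t)$ in the range of $E_{j_0}$, with $E_J\nu(t)=\mathbf 1$ and $\nu(0)=\mathbf 1$. Given $\nu=\nu(t)$ and a block $S$ of level $j$, put
$$m_S=\sum_{i\in S}\nu_i,\qquad\theta_S=\frac{\langle\nu,h_S\rangle}{m_S},\qquad\eta_S=\frac1{16}\sqrt{a/\rho_j},\qquad\sigma_S=\operatorname{sign}\xi_S(t+H),$$
with $\operatorname{sign}0=0$. Define
$$\nu_i^+=\nu_i\Big(1+\sum_{S\ni i}\eta_S\sigma_S\big(h_S(i)-\theta_S\big)\Big),\qquad\nu(t+1)=(I-aL_{j_0,J})\nu^+. \tag{C.1}$$

The sum in (C.1) has absolute value at most $\frac18\sum_j\rho_j^{-1/2}\le\frac12$. The term belonging to $S$ preserves the total mass of $S$. Together with Fact 1, this shows that $\nu^+$ and $\nu(t+1)$ have the required properties. In particular,
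$$\|\nu^+-\mathbf 1\|_1\le2n,\qquad\|\nu^+\|_\infty\le2^M .$$
Exchanging the halves of $S$ shows that $\mathbb E\sigma_S=0$. Hence $\nu^+$ has conditional mean $\nu$, given everything determined before $\xi(t+H)$ is revealed.

The prices are $p(t)=R(\nu(t)-\mathbf 1)$ and $p^+=R(\nu^+-\mathbf 1)$. By (3),
$$p(t+1)=p^+-a(\nu^+-\mathbf 1),\qquad\|p^+\|_\infty\le2^{J+1}2^M\le4(H+1)4^M. \tag{C.2}$$

### C.2 Each Level Remains Balanced

Let $\Gamma_j(\nu)=\sum_{S\text{ of level }j}m_S\theta_S^2$. This function is convex, since each term equals $\langle\nu,h_S\rangle^2/m_S$.

Fix $S$. In (C.1), smaller blocks do not change the mass of either half of $S$. Larger blocks contribute a term $\phi$ that is constant on $S$, has conditional mean zero, and satisfies $|\phi|\le1/2$. Thus
$$m_S^+=(1+\phi)m_S,\qquad\langle\nu^+,h_S\rangle=(1+\phi)m_S\theta_S+\eta_S\sigma_Sm_S(1-\theta_S^2).$$
Expanding the square, the conditional mean of $\langle\nu^+,h_S\rangle^2/m_S^+$ is at most $m_S\theta_S^2+2\eta_S^2m_S$.

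Next, $\Gamma_j(E_{j'}\nu^+)$ equals $\Gamma_j(\nu^+)$ for $j'\le j$, and vanishes for $j'>j$. Fact 1 and convexity give
$$\mathbb E\Gamma_j(\nu(t+1))\le\Big(1-\frac a{\rho_j}\Big)\Big(\mathbb E\Gamma_j(\nu(t))+\frac{an}{128\rho_j}\Big).$$
Since $\Gamma_j(\nu(0))=0$, induction yields
$$\mathbb E\Gamma_j(\nu(t))\le n/128\qquad\text{for all }t. \tag{C.3}$$

### C.3 Correlation with the New Input

By independence and exchangeability, the vector $\mathbb E[\sigma_S\xi(t+H)]$ vanishes outside $S$, is constant on each half of $S$, and takes opposite values on the two halves. It therefore equals $(\mathbb E|\xi_S|)h_S$.

The variable $\xi_S$ has variance $1/|S|$ and fourth moment $O(|S|^{-2})$. Hölder's inequality gives $\mathbb E|\xi_S|\ge c|S|^{-1/2}$. Using $Rh_S=\rho_jh_S$ and (C.3), we obtain
$$\mathbb E\langle p^+,\xi(t+H)\rangle=\sum_{j=j_0}^{J-1}\ \sum_{S\text{ of level }j}\eta_S\rho_j\,\mathbb E|\xi_S|\ \mathbb E\big[m_S(1-\theta_S^2)\big]\ \ge\ c_0\sqrt a\,Mn. \tag{C.4}$$

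### C.4 Comparison with an Arbitrary Policy

Take any policy with window $H$, and let $F$ be its cost. Put $z(t)=b(t)+\sum_{s=t}^{t+H-1}\xi(s)$. Then
$$z(t+1)=z(t)+\xi(t+H)-u(t)-y(t).$$
The pair $(z(t),\nu(t))$ is independent of $\xi(t+H)$. Hence $\mathbb E\langle p^+,z(t)\rangle=\mathbb E\langle p(t),z(t)\rangle$. This is the only place where the restriction on the window is used. By (C.2),
$$\begin{aligned}\mathbb E\langle p(t+1),z(t+1)\rangle-\mathbb E\langle p(t),z(t)\rangle={}&\mathbb E\langle p^+,\xi(t+H)\rangle-\mathbb E\langle\nu^+-\mathbf 1,Ru(t)\rangle\\&-a\,\mathbb E\langle\nu^+-\mathbf 1,z(t+1)\rangle-\mathbb E\langle p^+,y(t)\rangle .\end{aligned}\tag{C.5}$$

By (2), $|\langle\nu^+-\mathbf 1,Ru(t)\rangle|\le2nU$. The battery part of $z(t+1)$ contributes at most $2nB$ to $|\langle\nu^+-\mathbf 1,z(t+1)\rangle|$.

The other part of $z(t+1)$ is a sum of $H$ inputs. Since $\nu^+-\mathbf 1$ lies in the range of $E_{j_0}$, we may first average this sum over blocks of size $2^{j_0}$. Each average has squared size $H2^{-j_0}\le1$. A block of size $2^J$ contains $2^M$ such averages, and by A1 their expected maximum absolute value is at most $2\kappa\sqrt M$. On that block, $\nu^+-\mathbf 1$ has $\ell_1$ norm at most $2^{J+1}$. This part therefore contributes at most $4\kappa n\sqrt M$ in expectation.

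The quantity $\mathbb E\langle p(t),z(t)\rangle$ is bounded in $t$. Averaging (C.5) over time and using (C.2) and (C.4) gives
$$c_0\sqrt a\,M\le2U+2aB+4\kappa a\sqrt M+4(H+1)4^MF .$$
After division by $\sqrt a$, the first three terms on the right total at most $4\sqrt{BU}+4\kappa\sqrt M$. Choose $C$ so that this is at most $c_0M/2$. Then
$$F\ge\frac{c_0\sqrt a}{8(H+1)4^M}.$$
Since $a\ge1/(BU)$ and $BU\ge1$, the proposition follows for large $C_3$. ∎

## Appendix D. Proof of Proposition 4

Since $BU\ge1$, we may assume that $k$ is large and $BU\le k$. Take an offline policy of cost at most $2^{1-k}$. Put $J=\lfloor k/10\rfloor$ and $\tau_j=2^j\lceil1/a\rceil$. For $t>\tau_J$, define
$$P(t)=\sum_{j<J}2^j\sum_s\big(1-|t-s|/\tau_j\big)_+\,\Pi_j\xi(s).$$
Orthogonality of the $\Pi_j$ gives, at every site,
$$\mathbb E[P_i(t)\xi_i(t)]=J/2,\qquad\mathbb E\big(P_i(t)-P_i(t-1)\big)^2\le Ja,$$
$$\mathbb E\big(R^{-1}P(t)\big)_i^2\le J/a,\qquad\mathbb EP_i(t)^2\le4^J/a .$$

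Take the inner product of (1) with $P(t)$, sum by parts in $t$, and write $\langle P,u\rangle=\langle R^{-1}P,Ru\rangle$. Cauchy–Schwarz gives
$$J/2\le B\sqrt{Ja}+U\sqrt{J/a}+2^Ja^{-1/2}Y=2\sqrt{JBU}+2^Ja^{-1/2}Y,$$
where $Y^2$ is the upper long-run average of $\mathbb Ey_i(t)^2$ over sites and slots.

By (3), $\|u\|_\infty\le U\sum_j\rho_j^{-1}\le2U$. Hence $|y_i|\le|\xi_i|+4B$. Interpolating between the first and fourth moments of $y$ gives $Y\le C2^{-k/3}B^{2/3}$.

Both $B$ and $1/a$ are at most $k$, so $2^Ja^{-1/2}Y\le J/4$ for large $k$. It follows that $BU\ge J/64\ge ck$. ∎
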